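\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thr}{Theorem}[section]
\newtheorem{lem}[thr]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thr]{Definition}
\newtheorem{pr}[thr]{Problem}
\theoremstyle{remark}
\newtheorem{remr}[thr]{Remark}
\numberwithin{equation}{section}

\def\psd{\operatorname{PSD\, rank}}
\def\R{\mathbb{R}}
\def\ca{\circledast}
\def\tr{\operatorname{tr}}
\def\A{\mathcal{A}}
\def\eps{\varepsilon}

\begin{document}

\title[A short proof that PSD rank is $\exists\R$-complete]{A short proof that positive \\ semidefinite rank is $\exists\R$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A PSD factorization of size $r$ expresses the entries of a nonnegative matrix as trace inner products of real positive semidefinite $r\times r$ matrices. Shitov proved that deciding whether such a factorization exists is polynomial-time equivalent to the existential theory of the reals. We give a short proof of this theorem. An identity submatrix fixes the diagonals of all the factors, and their off-diagonal entries then encode an ordinary rank-three completion problem.
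\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be an $m\times n$ matrix whose entries $A(i|j)$ are nonnegative. A \textit{PSD factorization} of $A$ of size $r$ consists of real positive semidefinite $r\times r$ matrices $B_1,\ldots,B_m$, $C_1,\ldots,C_n$ with $A(i|j)=\tr(B_iC_j)$, and the least possible size is the \textit{PSD rank} of $A$. This invariant measures how large a semidefinite program must be to describe a given polytope~\cite{FMPTdW,GPT}; see~\cite{PSD} for a survey. We are concerned with the following problem.

\begin{pr}\label{prpsd} (PSD RANK.) For a nonnegative integer matrix $A$ and a positive integer $r$, decide whether $\psd(A)\leqslant r$.
\end{pr}

The NP-hardness of this problem was left open in~\cite{PSD}. Shitov~\cite{Sh17} settled the question by proving that PSD RANK is $\exists\R$-complete. He later obtained the same result for Hermitian factorizations~\cite{Sh24}. (We know the latter paper through its abstract and the account in~\cite[entry A22]{SCM}, so the comparisons below are with~\cite{Sh17}.)

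The proof in~\cite{Sh17} passes through the problem of completing a matrix to PSD rank three. Every unspecified entry gets a gadget, and the gadgets are removed one at a time by a dimension argument with several cases (Lemmas~4.8 and~5.5 there). A further argument forces the remaining factors to have rank one (Lemma~5.2). The entries are then \textit{squares} of dot products, so their signs are lost, and a solution of the given equation is recovered from the zero pattern in thirteen steps of projective geometry (Lemma~6.6).

The purpose of this note is to give a simpler proof. We border the matrix with an identity block whose order is the whole target size $r$, which prescribes the diagonal of every factor. Zeros on the diagonals tell us where two factors can interact, so there are no gadgets to remove. Large diagonal entries make positive semidefiniteness automatic, so we can store a vector of $\R^3$ in the three off-diagonal positions of a $3\times3$ block. The trace then gives the dot products \textit{themselves}, and a solution can be read off directly. We need no inequalities for the PSD rank, no square root rank, and no induction.

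The new step is this direct reduction from ordinary matrix completion to PSD RANK. The plan of using an incomplete matrix indexed by triples of polynomials, and the idea of absorbing an unspecified entry in a $2\times2$ block, are taken from~\cite{Sh17}. The hardness of ordinary rank-three completion is also due to Shitov~\cite{ShT}, and we include a shortened version of his argument. The one result that we use without proof is a bound of Grigoriev and Vorobjov, which is needed in~\cite{Sh17} as well.

\section{The class $\exists\R$}

We consider Boolean combinations of equations and inequalities between expressions built from real variables and the constants $0,1$ by addition, subtraction, and multiplication.

\begin{pr} (ETR.) Decide whether a given formula of this kind is satisfiable.
\end{pr}

The class $\exists\R$ consists of the problems that have a polynomial-time many-one reduction to ETR. Such a problem is $\exists\R$-\textit{complete} if ETR reduces to it in turn.

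\begin{remr}\label{remmem}
PSD RANK belongs to $\exists\R$. Indeed, a nonnegative matrix with $m$ rows has a factorization of size $m$ with diagonal factors, so we may assume $r\leqslant m$. Since factors can be padded with zeros, $\psd(A)\leqslant r$ holds exactly when the equations $A(i|j)=\tr(L_iL_i^\top R_jR_j^\top)$ can be solved in real $r\times r$ matrices $L_i,R_j$. This system has polynomial length.
\end{remr}

\begin{thr}[Shitov~\cite{Sh17}]\label{thrmain}
PSD RANK is $\exists\R$-complete.
\end{thr}

Section~3 recalls a standard normal form for ETR, and Section~4 explains how to prescribe the diagonals. Section~5 reduces matrix completion to PSD RANK, and Section~6 reduces the normal form to matrix completion. In Section~7, we combine the reductions and comment on other fields.

\section{An $\exists\R$-complete problem}

A \textit{term} is a variable or one of the constants $0,1$. An \textit{elementary system} is a finite set of nonconstant polynomials, each of the form $a+b-c$ or $ab-c$ with terms $a,b,c$. Its \textit{solutions} are the common real zeros of these polynomials. To keep the solutions bounded, we use a special case of~\cite[Lemma~9]{GV}.

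\begin{thr}\label{thrGV}
There is an absolute constant $\kappa$ such that, if an integer polynomial of degree at most four and bit length $L$ has a real zero, then it has one of norm at most $2^{2^{\kappa L}}$.
\end{thr}

The next lemma and its proof are standard; compare~\cite[Section~2.4]{MS}.

\begin{lem}\label{lemnf}
From an instance $\Phi$ of ETR, one can construct in polynomial time an elementary system $\Gamma$ that has no solution if $\Phi$ is unsatisfiable, and has a solution with all coordinates in $[-1,1]$ if $\Phi$ is satisfiable.
\end{lem}

\begin{proof}
\textit{Step 1.} Push the negations down to the atoms, and replace $g\neq0$, $g\geqslant0$, $g>0$ by $gt-1=0$, $g-t^2=0$, $gt^2-1=0$, respectively, with a new variable $t$ each time. Replace the conjunction of $g=0$ and $h=0$ by $g^2+h^2=0$, and their disjunction by $gh=0$. This leaves one equation $f=0$, where $f$ is computed in linearly many operations if intermediate results are reused. Introduce a new variable $c$ for the result of each operation $a+b$, $a-b$, $ab$, and record the operation as $a+b-c$, $c+b-a$, $ab-c$, respectively. Add $z+0-0$, where $z$ is the variable that holds $f$. The resulting elementary system $\Gamma_0$ is solvable if and only if $\Phi$ is satisfiable.

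\textit{Step 2.} Apply Theorem~\ref{thrGV} to the sum of the squares of the polynomials in $\Gamma_0$. We get an integer $\ell$ of polynomial magnitude such that $\Gamma_0$, if solvable, has a solution of norm at most $2^{2^\ell}$. Start $\Gamma$ with the polynomials $\eps_0+\eps_0-1$ and $\eps_{k-1}\eps_{k-1}-\eps_k$ for $k=1,\ldots,\ell$, which force $\eps_k=2^{-2^k}$. Put $0'=0$ and $1'=\eps_\ell$, and take a new variable $x'$ for every variable $x$ of $\Gamma_0$. For each $a+b-c$ in $\Gamma_0$, add $a'+b'-c'$ to $\Gamma$. For each $ab-c$ in $\Gamma_0$, add $a'b'-w$ and $\eps_\ell c'-w$, where $w$ is a new variable.

Under the substitution $x'=\eps_\ell x$, the new equations read $\eps_\ell(a+b-c)=0$ and $\eps_\ell^2ab=w=\eps_\ell^2c$. So $\Gamma$ is solvable exactly when $\Gamma_0$ is. A solution of $\Gamma_0$ of norm at most $1/\eps_\ell$ puts every $x'$, and hence every $w=a'b'$, in $[-1,1]$.
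\end{proof}

\section{An auxiliary result on PSD rank}

For PSD matrices $P=LL^\top$ and $Q=RR^\top$, the number $\tr(PQ)$ is the sum of the squared entries of $L^\top R$. Therefore, it vanishes if and only if the column spaces of $P$ and $Q$ are orthogonal. The use of zero entries to restrict the factors in this way is well known, see~\cite{GRT,LT}. We write $u\cdot v$ for the dot product and $e_1,e_2,\ldots$ for the unit vectors.

\begin{lem}\label{lemdiag}
A nonnegative block matrix $\left(\begin{smallmatrix} I_r&G\\ F&M\end{smallmatrix}\right)$ has PSD rank at most $r$ if and only if there are $r\times r$ PSD matrices $X_i$, $Y_j$ such that, for all $i,j,s$,
\begin{equation}\label{eqdiag}
X_i(s|s)=F(i|s),\qquad Y_j(s|s)=G(s|j),\qquad \tr(X_iY_j)=M(i|j).
\end{equation}
\end{lem}

\begin{proof}
Given such matrices, we complete them to a factorization by assigning $e_se_s^\top$ to the $s$th row and to the $s$th column of $I_r$.

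Conversely, take a factorization of size $r$. Denote by $P_s,Q_t$ the factors of the rows and columns through $I_r$, and by $B_i,C_j$ those of the rows and columns through $M$. Since $\tr(P_sQ_s)\neq0$, the column spaces of $P_s$ and $Q_s$ contain vectors $a_s$ and $b_s$ with $a_s\cdot b_s=1$. For $s\neq t$, we have $\tr(P_sQ_t)=0$ and hence $a_s\cdot b_t=0$, so $(a_s)$ and $(b_s)$ are dual bases of $\R^r$. The column space of $P_s$ is orthogonal to all $b_t$ with $t\neq s$, so it is spanned by $a_s$. Thus $P_s=\lambda_sa_sa_s^\top$ with $\lambda_s>0$. By symmetry and the equality $\tr(P_sQ_s)=1$, we get $Q_s=\lambda_s^{-1}b_sb_s^\top$. Multiplying $a_s$ and dividing $b_s$ by $\sqrt{\lambda_s}$, we may assume $\lambda_s=1$.

Let $W$ be the matrix with columns $a_s$, so that $W^{-1}$ has rows $b_s^\top$. The PSD matrices $X_i=W^{-1}B_iW^{-\top}$ and $Y_j=W^\top C_jW$ satisfy
$$X_i(s|s)=\tr(B_iQ_s),\qquad Y_j(s|s)=\tr(P_sC_j),\qquad \tr(X_iY_j)=\tr(B_iC_j),$$
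which is~\eqref{eqdiag}.
\end{proof}

\section{Matrix completion and PSD rank}

An \textit{incomplete matrix} $S$ has entries in $\R\cup\{\ca\}$, where $\ca$ marks an unspecified entry. A \textit{realization} of $S$ is a family of vectors $p_i,q_j\in\R^3$ such that $p_i\cdot q_j=S(i|j)$ whenever $S(i|j)\neq\ca$. We call it \textit{small} if all the coordinates lie in $[-1,1]$. We store a vector $p=(x,y,z)$ in a symmetric matrix $D(p)$ as follows:
\begin{equation}\label{eqD}
D(p)=\begin{pmatrix}2&x&y\\ x&2&z\\ y&z&2\end{pmatrix},\qquad\text{so that}\qquad \tr\bigl(D(p)D(q)\bigr)=12+2\,p\cdot q.
\end{equation}

\begin{defn}\label{defA}
Let $S$ be an incomplete $m\times n$ matrix whose specified entries are integers in $[-3,3]$. Put $r=2m+3$, and split $\{1,\ldots,r\}$ into a triple $K_0$ and pairs $K_1,\ldots,K_m$. We define $\A(S)=\left(\begin{smallmatrix} I_r&G\\ F&M\end{smallmatrix}\right)$, with $M$ of size $m\times n$, by the following rules.
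\begin{enumerate}
\item The $i$th row of $F$ equals $2$ on $K_0\cup K_i$, and $0$ elsewhere.
\item The $j$th column of $G$ equals $2$ on $K_0$ and on every $K_i$ with $S(i|j)=\ca$, and $0$ elsewhere.
\item $M(i|j)=20$ if $S(i|j)=\ca$, and $M(i|j)=12+2S(i|j)$ otherwise.
\end{enumerate}
\end{defn}

\begin{lem}\label{lemyes}
If $S$ has a small realization, then $\psd(\A(S))\leqslant r$.
\end{lem}

\begin{proof}
We construct $X_i,Y_j$ that are block diagonal with respect to $K_0,\ldots,K_m$. The nonzero blocks of $X_i$ are $D(p_i)$ on $K_0$ and $\left(\begin{smallmatrix}2&2\\2&2\end{smallmatrix}\right)$ on $K_i$. The nonzero blocks of $Y_j$ are $D(q_j)$ on $K_0$ and, on every $K_i$ with $S(i|j)=\ca$, the matrix
$$\begin{pmatrix}2&y_{ij}\\ y_{ij}&2\end{pmatrix},\qquad y_{ij}=-\frac{p_i\cdot q_j}{2}\in\left[-\frac32,\frac32\right].$$
All these blocks are diagonally dominant, hence PSD, and the diagonals are as in~\eqref{eqdiag}. If $S(i|j)\neq\ca$, then $\tr(X_iY_j)=12+2\,p_i\cdot q_j=M(i|j)$. Otherwise, $\tr(X_iY_j)=(12+2\,p_i\cdot q_j)+(8+4y_{ij})=20=M(i|j)$. Now apply Lemma~\ref{lemdiag}.
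\end{proof}

\begin{lem}\label{lemno}
If $\psd(\A(S))\leqslant r$, then $S$ has a realization.
\end{lem}

\begin{proof}
Take $X_i,Y_j$ as in Lemma~\ref{lemdiag}. Their principal submatrices on $K_0$ have diagonal $(2,2,2)$, so they equal $D(p_i)$, $D(q_j)$ for some $p_i,q_j\in\R^3$. Suppose that $S(i|j)\neq\ca$. A zero on the diagonal of a PSD matrix forces its row and column to vanish, so $X_i$ is supported on the rows and columns in $K_0\cup K_i$, while $Y_j$ vanishes on the rows and columns in $K_i$. Therefore,
$$12+2S(i|j)=\tr(X_iY_j)=\tr\bigl(D(p_i)D(q_j)\bigr)=12+2\,p_i\cdot q_j.\qedhere$$
\end{proof}

\section{Matrix completion and ETR}

It remains to encode an elementary system $\Gamma$ in an incomplete matrix. We follow~\cite[Definition~10 and Lemma~11]{ShT}, but use fewer vectors. They are the points and lines of von Staudt's constructions for the sum and the product.

\begin{defn}\label{defS}
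Let $T$ consist of $0$, $1$, and the variables of $\Gamma$. Consider the following sets of triples of polynomials:
\begin{align*}
U&=\{e_1,e_2\}\cup\{(a,b,1):a,b\in T\},\\
V&=\{e_3\}\cup\{(1,0,-a),\ (0,1,-a),\ (1,1,-a),\ (a,-1,0):a\in T\}.
\end{align*}
The matrix $S=S_\Gamma$ has rows indexed by $U$ and columns indexed by $V$. We put $S(u|v)=u\cdot v$ if this polynomial is constant, $S(u|v)=0$ if $u\cdot v\in\Gamma$, and $S(u|v)=\ca$ otherwise.
\end{defn}

A constant product $u\cdot v$ is an integer in $[-3,3]$, as one sees by setting the variables to zero. So Definition~\ref{defA} applies to $S_\Gamma$.

\begin{lem}\label{lemsol}
If $\Gamma$ has a solution with all coordinates in $[-1,1]$, then $S_\Gamma$ has a small realization.
\end{lem}

\begin{proof}
Let $p_u$ and $q_v$ be the values of $u$ and $v$ at this solution.
\end{proof}

\begin{lem}\label{lemreal}
If $S_\Gamma$ has a realization $(p_u),(q_v)$, then $\Gamma$ has a solution.
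\end{lem}

\begin{proof}
\textit{Step 1.} Both $U$ and $V$ contain $e_1,e_2,e_3$, and the corresponding submatrix of $S_\Gamma$ is $I_3$. Let $W$ be the invertible matrix with columns $p_{e_k}$. Replacing $p_u,q_v$ by $W^{-1}p_u,W^\top q_v$, we get a realization with $p_{e_k}=q_{e_k}=e_k$. The dot products with these vectors show that $p_u$ agrees with $u$, and $q_v$ agrees with $v$, in every coordinate in which $u$ or $v$, respectively, is constant.

\textit{Step 2.} Hence the vectors $q_v$ of the four columns attached to $a\in T$ have the form
$$(1,0,-\alpha_a),\qquad(0,1,-\beta_a),\qquad(1,1,-\gamma_a),\qquad(\delta_a,-1,0),$$
where $\alpha_a=\beta_a=a$ if $a\in\{0,1\}$. Since $(a,b,1)$ is orthogonal to $(1,0,-a)$ and $(0,1,-b)$, we have $p_{(a,b,1)}=(\alpha_a,\beta_b,1)$. Now the identities
$$(a,0,1)\cdot(1,1,-a)=(0,a,1)\cdot(1,1,-a)=(1,a,1)\cdot(a,-1,0)=0$$
give $\alpha_a=\gamma_a=\beta_a=\delta_a$. Thus all $p_u$ and $q_v$ are the values of $u$ and $v$ under the assignment $x\mapsto\alpha_x$.

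\textit{Step 3.} Every polynomial in $\Gamma$ equals $u\cdot v$ for some $u\in U$ and $v\in V$, because
$$a+b-c=(a,b,1)\cdot(1,1,-c),\qquad ab-c=(b,c,1)\cdot(a,-1,0).$$
Its value under our assignment is $p_u\cdot q_v=S_\Gamma(u|v)=0$.
\end{proof}

\section{The main theorem}

\begin{proof}[Proof of Theorem~\ref{thrmain}]
By Remark~\ref{remmem}, it suffices to reduce ETR to PSD RANK. Given $\Phi$, construct $\Gamma$ as in Lemma~\ref{lemnf}, and output $A=\A(S_\Gamma)$ and $r=2|U|+3$. This takes polynomial time, since $|U|=|T|^2+2$, $|V|=4|T|+1$, and the entries of $A$ are integers between $0$ and $20$.

If $\Phi$ is satisfiable, then $\Gamma$ has a solution with coordinates in $[-1,1]$, and Lemmas~\ref{lemsol} and~\ref{lemyes} give $\psd(A)\leqslant r$. If $\psd(A)\leqslant r$, then $\Gamma$ has a solution by Lemmas~\ref{lemno} and~\ref{lemreal}, so $\Phi$ is satisfiable.
\end{proof}

The same argument gives the $\exists\R$-completeness of the Hermitian version~\cite{Sh24}. Remark~\ref{remmem} and Lemma~\ref{lemdiag} hold with conjugate transposes. A Hermitian block $D(p)$ stores a vector of $\mathbb{C}^3$, which we identify with $\R^6$ by listing the imaginary parts last, and the trace formula in~\eqref{eqD} holds with the dot product of $\R^6$. Append three zeros to the vectors in $U$ and $V$, and add $e_4,e_5,e_6$ to both sets. The vectors supplied by Lemma~\ref{lemsol} have three complex coordinates of modulus at most one, which is all that the proof of Lemma~\ref{lemyes} needs. Conversely, Lemma~\ref{lemno} yields a realization in $\R^6$. Step~1 of Lemma~\ref{lemreal}, with $I_6$ in place of $I_3$, shows that the appended coordinates remain zero, and the other steps are unchanged.

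We also recover the dependence of the PSD rank on the ground field, see~\cite{FGR} and~\cite[Section~7]{Sh17}. The only operation in Sections~4--6 that can leave a subfield of $\R$ is the scaling by $\sqrt{\lambda_s}$. If we omit it, then $X_i(s|s)$ is multiplied and $Y_j(s|s)$ is divided by $\lambda_s$. The diagonal zeros and the products $X_i(s|s)Y_j(s|s)$ stay the same, so the off-diagonal entries on $K_0$ still form a realization. Now let $f\in\mathbb{Z}[x]$ be irreducible with an irrational real root $\theta$, and construct $\Gamma$ from the equation $f=0$ with $\ell$ sufficiently large. This system has a solution with coordinates in $\mathbb{Q}(\theta)\cap[-1,1]$ and no rational solution. So $\A(S_\Gamma)$ has a PSD factorization of size $r$ over $\mathbb{Q}(\theta)$, but not over $\mathbb{Q}$.

\end{document}
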